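# Convergence Analysis of a Branchwise Gauss-Type Proximal Point Method for Metrically Regular Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

The general Gauss-type proximal point algorithm (GG-PPA) solves $0\in T(x)$ in a Banach space $X$ by taking regularized steps whose length is minimal up to a factor $\eta$. We ask whether it still converges when $T$ has $N$ branches and each step is nearly minimal only on one arbitrarily chosen branch. We assume that the branches are metrically regular at a common zero, that their zero sets are nearly convex there, and that every subfamily of these sets is linearly regular with constant $\mu$. We ask for local convergence whenever $\eta$ is close to $1$ and the regularizers are small relative to the regularity modulus, with a tolerance depending only on $X$, $N$ and $\mu$. For $N=2$ this holds if and only if $X$ is uniformly smooth. For $N\ge3$ it holds if and only if $X$ is a Hilbert space or a smooth two-dimensional space. In the positive cases the sequences have finite length. In Hilbert space, given the other assumptions, linear regularity is also necessary. Finally, for a metrically regular polyhedral mapping between Euclidean spaces and small regularizers, short locally minimal steps suffice for local convergence.

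## Keywords

Set-Valued Mappings, Metrically Regular Mappings, Proximal Point Method, Uniform Smoothness, Local Convergence

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $T:X\rightrightarrows Y$. We study the inclusion

$$0\in T(x).\tag{1}$$

The proximal point method for (1) goes back to Martinet [1] and Rockafellar [2]. Aragón Artacho, Dontchev and Geoffroy [3] replaced its linear term by Lipschitz functions $g_k:X\to Y$ with $g_k(0)=0$, and took steps from

$$D^k(x):=\{d\in X:0\in g_k(d)+T(x+d)\}.$$

For metrically regular $T$ they showed that some sequence of such steps converges. Building on [4], Alom, Rashid and Dey [5] added the Gauss-type rule

$$d_k\in D^k(x_k),\qquad \|d_k\|\le\eta\operatorname{dist}(0,D^k(x_k)),\qquad x_{k+1}=x_k+d_k.\tag{2}$$

They gave conditions under which every sequence generated by (2), the GG-PPA, converges. The geometry of $X$ plays no part in these conditions.

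Suppose now that $T(x)=T_1(x)\cup\dots\cup T_N(x)$. Rule (2) compares the steps of all branches, whereas it is cheaper to solve the subproblem for just one. This is done in the numerical example of [5], where $T(x)=\{-2x+1,\,1\}$ and the step is computed from the first branch. The shortcut is harmless there, because the second branch has no zero. We ask what happens when several branches pass through the solution and the branch in use changes arbitrarily. Put

$$D_i^k(x):=\{d\in X:0\in g_k(d)+T_i(x+d)\}.\tag{3}$$

> **Algorithm 1 (Branchwise GG-PPA)**
>
> **Step 1.** Fix $\eta\ge1$ and $x_0\in X$, and let $k:=0$.
>
> **Step 2.** Pick any index $i_k\in\{1,\dots,N\}$.
>
> **Step 3.** Find $d_k\in D^k_{i_k}(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,D^k_{i_k}(x_k))$.
>
> **Step 4.** Let $x_{k+1}:=x_k+d_k$, increase $k$ by one and return to Step 2.

We make two observations.

1) There is no stopping test, so the algorithm also serves to find common zeros of the branches. Stopping at the first solution of (1) would only truncate the sequences.

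2) For $g_k=0$ and $\eta=1$, the algorithm forms unrestricted products of nearest point projections onto the sets $T_i^{-1}(0)$.

The closest earlier work concerns such products in Hilbert space. Bauschke [6] proved norm convergence for convex sets when every subfamily is boundedly regular. Güntürk and Thao [7] proved that, for innately regular subspaces, all positive powers of the step lengths are summable. Bauschke and Tung [8] extended this to polyhedral cones and showed that it fails for general convex sets. For nonconvex sets, local convergence is known for two sets [9] and for cyclic or quasi-cyclic orders [10] [11]. Proximal steps on randomly chosen monotone operators were studied in [12]. In Banach spaces, [13] and [14] examine whether alternating projections reach the nearest point of the intersection, which is a different question from convergence.

Our main result (Theorem 4) determines the spaces in which Algorithm 1 is locally convergent. It concerns metrically regular branches with nearly convex, innately linearly regular zero sets, and a tolerance on the parameters that is uniform in the sense of Definition 4. One branch works in every Banach space. Two branches work exactly in uniformly smooth spaces. Three or more work exactly in Hilbert spaces and smooth planes. Here "Hilbert" is meant isometrically: in any other space of dimension at least three, three linear branches cause divergence, even with exact steps and $g_k(d)=\lambda d$ for any $\lambda>0$. To our knowledge this classification is new. Its proof also extends the summability theorems of [7] [8] to nearly convex sets and inexact steps, locally and under innate linear regularity.

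Section 2 collects definitions and preliminary estimates. Section 3 contains the convergence theorems, their converses and two applications. Section 4 gives a numerical example, and Section 5 concludes.

## 2. Notations and Preliminary Results

We write $\mathbb B_r(x)$ for a closed ball and $[N]:=\{1,\dots,N\}$. For sets $S_1,\dots,S_N$ and nonempty $I\subseteq[N]$, let $S_I:=\bigcap_{i\in I}S_i$.

The space $X$ is *smooth* if every unit vector has exactly one norming functional. A *smooth plane* is a smooth two-dimensional space. The space $X$ is *uniformly smooth* if $\varrho(t)=o(t)$ as $t\downarrow0$, where

$$\varrho(t):=\sup\left\{\tfrac12(\|x+h\|+\|x-h\|)-1:\ \|x\|=1,\ \|h\|\le t\right\}.$$

**Definition 1** A mapping $F:X\rightrightarrows Y$ with $0\in F(\bar x)$ is *metrically regular* at $(\bar x,0)$ with constant $\kappa>0$ if
$$\operatorname{dist}(x,F^{-1}(y))\le\kappa\operatorname{dist}(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,0).$$

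**Definition 2** Let $S,S_1,\dots,S_N$ be closed sets containing $\bar x$.

1) $S$ is *nearly convex* at $\bar x$ if for every $\varepsilon>0$ there is $r>0$ such that
$$\operatorname{dist}((1-t)a+tb,S)\le\varepsilon\|a-b\|\quad\text{for all }a,b\in S\cap\mathbb B_r(\bar x),\ t\in[0,1].\tag{4}$$

2) The family $S_1,\dots,S_N$ is *innately linearly regular* at $\bar x$ with constant $\mu\ge1$ if, for all $x$ near $\bar x$,
$$\operatorname{dist}(x,S_I)\le\mu\max_{i\in I}\operatorname{dist}(x,S_i)\quad\text{for all nonempty }I\subseteq[N].\tag{5}$$

Near convexity holds for the usual smooth constraint systems. Indeed, let $F=f+G$ be metrically regular at $(\bar x,0)$, with $f$ continuously differentiable and $\operatorname{gph}G$ closed and convex. For zeros $a,b$ of $F$ and $z=(1-t)a+tb$, we have
$$\operatorname{dist}(0,F(z))\le\|f(z)-(1-t)f(a)-tf(b)\|=o(\|a-b\|)\quad\text{as }a,b\to\bar x.$$
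Metric regularity then gives (4) for $S=F^{-1}(0)$.

**Definition 3** Let $0<\varepsilon\le1/3$. A move $x\to x'$ is an *$\varepsilon$-step towards* $S$ if
$$\|x'-x\|\le(1+\varepsilon)\operatorname{dist}(x,S),\qquad\operatorname{dist}(x',S)\le\varepsilon\operatorname{dist}(x,S).\tag{6}$$

The length of such a step lies between $\frac23\operatorname{dist}(x,S)$ and $\frac43\operatorname{dist}(x,S)$.

We use two classical facts, from [15, Section 1.e] and [16] respectively.

**Lemma 1** *a) $X$ is uniformly smooth if and only if $X^*$ is uniformly convex.*

*b) If $\dim X\ge3$ and every two-dimensional subspace of $X$ is the range of a linear projection of norm one, then $X$ is a Hilbert space.*

The next lemma rests on the standard Lyusternik–Graves iteration; compare [3].

**Lemma 2** *Let $F$ have closed graph and be metrically regular at $(\bar x,0)$ with constant $\kappa$. Let $S:=F^{-1}(0)$, let $O$ be a ball about the origin, and let $q:=\kappa\lambda<1$. There is $r>0$ with the following property. If $g(0)=0$, $g$ is $\lambda$-Lipschitz on $O$, $x\in\mathbb B_r(\bar x)$ and $D:=\{d:0\in g(d)+F(x+d)\}$, then:*

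*a) $\operatorname{dist}(a,D)\le\frac q{1-q}\|a-b\|$ whenever $a,b\in\mathbb B_{2r}(0)$ and $-g(b)\in F(x+a)$;*

*b) $\frac1{1+q}\operatorname{dist}(x,S)\le\operatorname{dist}(0,D)\le\frac1{1-q}\operatorname{dist}(x,S)$;*

*c) if $0<\varepsilon\le1/3$ and*
$$1<\eta\le(1+\varepsilon)(1-\kappa\lambda),\tag{7}$$
*then some $d\in D$ satisfies $\|d\|\le\eta\operatorname{dist}(0,D)$, and for every such $d$ the move $x\to x+d$ is an $\varepsilon$-step towards $S$.*

**Proof.** a) Fix $q'\in(q,(1+q)/2)$ and put $a_{-1}:=b$, $a_0:=a$. Given $-g(a_{j-1})\in F(x+a_j)$, metric regularity provides $a_{j+1}$ with
$$-g(a_j)\in F(x+a_{j+1}),\qquad\|a_{j+1}-a_j\|\le q'\|a_j-a_{j-1}\|.$$
If $a_j=a_{j-1}$, we take $a_{j+1}=a_j$. All these points have norm at most $10r/(1-q)$, so the construction is legitimate for small $r$. Their limit lies in $D$, within $\frac{q'}{1-q'}\|a-b\|$ of $a$. Now let $q'\downarrow q$.

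b) Put $\Delta:=\operatorname{dist}(x,S)\le r$. For the upper bound, use a) with $b=0$ and $a=s-x$, where $s\in S$ is almost nearest to $x$. If $d\in D$ and $\|d\|\le2r$, then
$$\operatorname{dist}(x+d,S)\le\kappa\|g(d)\|\le q\|d\|.$$
Hence $\Delta\le(1+q)\|d\|$. This inequality is trivial when $\|d\|>2r$.

c) If $\operatorname{dist}(0,D)>0$, then $d$ exists because $\eta>1$. Otherwise $x\in S$ and $d=0$ works. By b) and (7), every such $d$ has $\|d\|\le(1+\varepsilon)\Delta\le 2r$. Therefore $\operatorname{dist}(x+d,S)\le q(1+\varepsilon)\Delta\le\varepsilon\Delta$, again by (7). ∎

**Lemma 3** *Let $S$ be nearly convex at $\bar x$ and let $0<\varepsilon\le1/3$. If $x\in X$ and $s\in S$ are close enough to $\bar x$, and $u:=x-s$, then*
$$\operatorname{dist}(x-tu,S)\le\operatorname{dist}(x,S)+2\varepsilon\|u\|\quad\text{for }t\in[0,1].\tag{8}$$
*If moreover $x\to x'$ is an $\varepsilon$-step towards $S$ and $v:=x-x'$, then*
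$$\|(1-t)v+tu\|\ge\|v\|-7\varepsilon\|u\|\quad\text{for }t\in[0,1].\tag{9}$$

**Proof.** Put $\Delta:=\operatorname{dist}(x,S)\le\|u\|$, and take $a\in S$ almost nearest to $x$. The point $x-tu$ is within $\|x-a\|$ of $(1-t)a+ts$, and $\|a-s\|\le\|x-a\|+\|u\|$. So (4) gives (8).

Now apply (8) to $x'$. Since $\|x'-s\|\le\frac73\|u\|$, the point $z:=(1-t)x'+ts$ satisfies $\operatorname{dist}(z,S)\le6\varepsilon\|u\|$. Hence
$$\|x-z\|\ge\Delta-6\varepsilon\|u\|\ge\|v\|-7\varepsilon\|u\|,$$
which is (9). ∎

## 3. Convergence Analysis of the Branchwise GG-PPA

Let $S_i:=T_i^{-1}(0)$. We work with the following assumptions.

- **(H1)** Each $T_i$ has closed graph and is metrically regular at $(\bar x,0)$ with constant $\kappa$. Each $g_k$ vanishes at $0$ and is $\lambda$-Lipschitz on a ball about $0$ that is independent of $k$.
- **(H2)** Each $S_i$ is nearly convex at $\bar x$.
- **(H3)** The family $S_1,\dots,S_N$ is innately linearly regular at $\bar x$ with constant $\mu$.

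In a normed plane, nearest point projections are nonexpansive for a second norm, called the antinorm [17] [18]. We need a strict and stable version of this fact.

**Lemma 4** *Let $X$ be a Hilbert space or a smooth plane. There are a norm $\|\cdot\|_0$ with $\|\cdot\|\le\|\cdot\|_0\le c\|\cdot\|$ and a function $\omega_0:(0,1]\to(0,1/2]$ with the following property. If $\|v\|\ge\tau\|u\|$ and*
$$\|(1-t)v+tu\|\ge\|v\|-\omega_0(\tau)\|u\|\quad\text{for all }t\in[0,1],$$
*then $\|u-v\|_0\le(1-\omega_0(\tau))\|u\|_0$. For Hilbert spaces, $c=1$ and $\omega_0$ does not depend on $X$.*

**Proof.** Let $X$ be a smooth plane. Define $\|w\|_0$ as the dual norm of the functional $\det(w,\cdot)$, with the determinant scaled so that $\min_{\|w\|=1}\|w\|_0=1$. This norm is strictly convex, because $X$ is smooth and finite-dimensional.

We first show that $\|u-v\|_0<\|u\|_0$ whenever $v\ne0$ is a point of least norm on the segment $[v,u]$. Assume $\|v\|=1$, and let $f$ be the norming functional of $v$. Differentiating along the segment gives $\beta:=f(u-v)\ge0$. Put $w:=u-v-\beta v\in\ker f$. Then $\det(w,\cdot)=\det(w,v)f$, so
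$$\|w\|_0=|\det(w,v)|=|\det(w+tv,v)|\le\|w+tv\|_0\quad\text{for all }t\in\mathbb R.$$
The convex function $t\mapsto\|w+tv\|_0$ is thus minimal at $0$. It is constant on no interval, so it increases strictly on $[0,\infty)$. Comparing $t=\beta$ with $t=\beta+1$ proves the claim.

Now fix $\tau$, and suppose that for every $j\ge2$ the value $\omega_0(\tau)=1/j$ fails at some pair $u_j,v_j$. The hypothesis at $t=1$ shows that $u_j\neq0$. After normalizing $\|u_j\|=1$, it also shows that $\tau\le\|v_j\|\le1+1/j$. A limit point of these pairs contradicts the claim.

In the Euclidean plane $\|\cdot\|_0=\|\cdot\|$. The statement involves only two vectors, so it follows for every Hilbert space. ∎

The next lemma controls an arbitrary order of the branches. Induction on the number of sets in use is also the strategy of [7]. The difficulty here is that short steps may increase the distance to the intersection, and there may be arbitrarily many of them. We use the induction hypothesis to bound their total effect.

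**Lemma 5** *Given $N\ge1$, $b\ge1$ and $\omega:(0,1]\to(0,1/2]$, there are a finite set $\Theta\subset(0,1]$ and a constant $C$ with the following property. Let $S_1,\dots,S_N$ be subsets of a metric space with a common point, and write $\rho_I:=\operatorname{dist}(\cdot,S_I)$ and $\rho_i:=\rho_{\{i\}}$. Let $x_0\to\dots\to x_K$ be steps with lengths $\delta_k$ and labels $i_k\in[N]$. Suppose that, for all $k<K$ and all nonempty $I$:*

*a) $b^{-1}\rho_{i_k}(x_k)\le\delta_k\le b\rho_{i_k}(x_k)$;*

*b) $\rho_I(x_k)\le b\max_{i\in I}\rho_i(x_k)$;*

*c) if $i_k\in I$, $\tau\in\Theta$ and $\delta_k\ge\tau\rho_I(x_k)$, then $\rho_I(x_{k+1})\le(1-\omega(\tau))\rho_I(x_k)$.*

*Then every $\delta_k$ is at most $2b\rho_{[N]}(x_0)$. For each integer $m\ge0$, at most $C(m+1)^N$ of the $\delta_k$ exceed $2^{-m}\rho_{[N]}(x_0)$.*

**Proof.** We construct finite sets $\Theta_0\subseteq\dots\subseteq\Theta_N$ and constants $C_n$ such that the following holds whenever $\Theta\supseteq\Theta_n$.

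> $(A_n)$ Let a string of consecutive steps start at $x_p$ and have all its labels in a set $I$ with $n$ elements. Then $\rho_I\le2\rho_I(x_p)$ at all its points, and for each $m\geq0$ at most $C_n(m+1)^n$ of its steps are longer than $2^{-m}\rho_I(x_p)$.

The lemma follows from $(A_N)$ and a). For $n=0$ there are no steps, and we take $\rho_\emptyset:=0$, $C_0:=0$ and $\Theta_0:=\emptyset$.

Let $n\ge1$ and assume $(A_l)$ for all $l<n$. Put
$$B:=C_{n-1}+1,\qquad\tau:=\frac1{4(2b)^n},\qquad\omega_*:=\omega(\tau).$$
Choose $m_0\ge0$ so that
$$e:=B\sum_{j\ge m_0}2^{-j}(j+2)^{n-1}\le\frac{\omega_*}4,$$
and let $\Theta_n:=\Theta_{n-1}\cup\{\tau,2^{-m_0-1}\}$.

Cut the string into *rounds*, ending a round as soon as every label of $I$ has occurred in it. The last round may be incomplete. Consider one round, and let $R$ be the value of $\rho_I$ at its first point. If $R=0$, all its steps vanish by a), so assume $R>0$.

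Apart from its last step, the round has all its labels in some $J\subset I$ with $n-1$ elements. Since $\rho_J\le\rho_I$, assertion $(A_{n-1})$ gives
$$\#\{k\text{ in the round}:\delta_k>2^{-m}R\}\le B(m+1)^{n-1}.\tag{10}$$
Summing over dyadic ranges, we see that the steps of length at most $2^{-m_0}R$ have total length at most $eR$. Each of them raises $\rho_I$ by at most its length. As long as $\rho_I\le2R$, the other steps do not raise $\rho_I$, by c) with the value $2^{-m_0-1}$. Since $e<1$, induction along the round gives
$$\rho_I(x_l)\le\rho_I(x_k)+eR\quad\text{and}\quad\rho_I(x_l)\le(1+e)R\le 2R\tag{11}$$
for all its points with $k\le l$.

Suppose now that the round is complete. Let $k_1<\dots<k_n$ be the times at which new labels appear in it, and put
$$J_l:=\{i_{k_1},\dots,i_{k_l}\},\qquad r_l:=\rho_{J_l}(x_{k_l}),\qquad\sigma:=\max_l\delta_{k_l}.$$
By a), $r_1\le b\sigma$. For $l<n$, assertion $(A_l)$ gives $\rho_{J_l}(x_{k_{l+1}})\le2r_l$. Then a) and b) give $r_{l+1}\le b\max\{2r_l,b\sigma\}$. Consequently
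$$\rho_I(x_{k_n})=r_n\le(2b)^n\sigma.$$
If $\sigma<2\tau R$, then $\rho_I(x_{k_n})\le R/2$. Otherwise some step satisfies $\delta_k\ge2\tau R\ge\tau\rho_I(x_k)$, and c) applies to it. In both cases $\rho_I\le(1-\omega_*)(1+e)R$ at some point of the round. By (11), the round ends with
$$\rho_I\le(1-\omega_*+2e)R\le\theta R,\qquad\text{where }\theta:=1-\omega_*/2.$$

Thus round number $j=0,1,\dots$ starts with $\rho_I\le\theta^j\rho_I(x_p)$. Together with (11), this proves the first part of $(A_n)$. By a), the steps of round $j$ have length at most $2b\theta^j\rho_I(x_p)$. So at most $C'(m+1)$ rounds contain a step longer than $2^{-m}\rho_I(x_p)$, where $C'$ depends only on $b$ and $\theta$. By (10), we may take $C_n:=BC'$. ∎

**Lemma 6** *Let $X$ be a Hilbert space or a smooth plane. For all $N$ and $\mu$ there are $\varepsilon\in(0,1/3]$ and $C>0$ with the following property. If closed sets $S_1,\dots,S_N$ satisfy (H2) and (H3), then there is $r>0$ such that every string $x_0\to\dots\to x_K$ of $\varepsilon$-steps towards these sets, with $x_0,\dots,x_{K-1}\in\mathbb B_r(\bar x)$, satisfies*
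$$\#\{k:\|x_{k+1}-x_k\|>2^{-m}\operatorname{dist}(x_0,S_{[N]})\}\le C(m+1)^N\quad(m=0,1,\dots),\tag{12}$$
$$\sum_k\|x_{k+1}-x_k\|\le C\operatorname{dist}(x_0,S_{[N]}).\tag{13}$$

**Proof.** We apply Lemma 5 in $(X,\|\cdot\|_0)$, with $b:=2c\mu$ and $\omega(\tau):=\omega_0(\tau/(2c))$. Choose $\varepsilon$ with $7\varepsilon\le\omega(\tau)$ for all $\tau$ in the finite set $\Theta$. Conditions a) and b) follow from (6) and (5).

To check c), let $i_k\in I$ and $\delta_k\ge\tau\rho_I(x_k)$. If $\rho_I(x_k)=0$, the step vanishes. Otherwise take any $s\in S_I$ with $\|x_k-s\|_0\le2\rho_I(x_k)$, so that $s\in\mathbb B_{(1+2c)r}(\bar x)$. The vectors $u:=x_k-s$ and $v:=x_k-x_{k+1}$ satisfy $\|v\|\ge\frac\tau{2c}\|u\|$. For small $r$, inequality (9) and Lemma 4 give
$$\|x_{k+1}-s\|_0\le(1-\omega(\tau))\|x_k-s\|_0.$$
Taking the infimum over $s$ proves c).

Returning to the original norm shifts $m$ by a constant, which gives (12). Summing over dyadic ranges, and using the bound on the longest step in Lemma 5, gives (13). ∎

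We can now prove the two convergence theorems.

**Theorem 1** *Let $X$ be a Hilbert space or a smooth plane. For all $N$ and $\mu$ there are $\varepsilon,C>0$ such that, under (H1)–(H3) and (7), the following holds for some $\hat\delta>0$. If $x_0\in\mathbb B_{\hat\delta}(\bar x)$, then Step 3 of Algorithm 1 can always be carried out. Every generated sequence satisfies (12) and (13), and converges to a point $x^*$ with $0\in T_i(x^*)$ for each index $i$ chosen infinitely often. In particular, $x^*$ solves (1).*

**Proof.** Take $\varepsilon$ and $C$ from Lemma 6. Let $r$ be small enough for Lemma 6 and for Lemma 2, applied to each branch. Put $\hat\delta:=r/(1+C)$.

Suppose that $x_0,\dots,x_{K-1}\in\mathbb B_r(\bar x)$. By Lemma 2 c), a next iterate $x_K$ exists, and for any choice of it all $K$ moves are $\varepsilon$-steps. Then (13) gives
$$\|x_K-\bar x\|\le(1+C)\|x_0-\bar x\|\le r.$$
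By induction, (12) and (13) hold for the whole sequence, which therefore converges. Finally, $\operatorname{dist}(x_k,S_{i_k})\le\frac32\|d_k\|\to0$, and the sets $S_i$ are closed. ∎

**Theorem 2** *Let $X$ be uniformly smooth and let $N=2$. Then all assertions of Theorem 1 other than (12) hold.*

**Proof.** Choose $t\in(0,1/2]$ with $3\varrho(6\mu t)\le t/4$, and put $\varepsilon:=t/(84\mu)$. Define
$$V(x):=\operatorname{dist}(x,S_1)+\operatorname{dist}(x,S_2)+\min_{i=1,2}\operatorname{dist}(x,S_i).$$
Let $x$ be near $\bar x$ and let $x\to x'$ be an $\varepsilon$-step, say towards $S_1$. Put $\Delta:=\operatorname{dist}(x,S_1)$ and $\beta:=\operatorname{dist}(x,S_2)$. We claim that
$$V(x')\le V(x)-\tfrac t2\Delta.\tag{14}$$
Note that $V(x')\le2\varepsilon\Delta+\operatorname{dist}(x',S_2)$.

If $\beta\ge\Delta$, then $V(x)=2\Delta+\beta$ and $V(x')\le\beta+(1+3\varepsilon)\Delta$, so (14) holds.

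If $\beta<\Delta$, then (H3) gives $s\in S_1\cap S_2$ with $\|x-s\|\le2\mu\Delta$. Put
$$u:=x-s,\qquad v:=x-x',\qquad p:=(1-\tfrac t2)v,\qquad h:=t(u-\tfrac12v).$$
Then $\frac12\Delta\le\|p\|\le\frac43\Delta$ and $\|h\|\le3\mu t\Delta$. The definition of $\varrho$ gives
$$\|p+h\|+\|p-h\|\le2\|p\|\,(1+\varrho(6\mu t))\le(2-t)\|v\|+\tfrac t4\Delta.$$
Here $p+h=(1-t)v+tu$ and $p-h=v-tu$. So (9), applied to $S_1$, yields
$$\|v-tu\|\le(1-t)\|v\|+\tfrac t4\Delta+14\mu\varepsilon\Delta.$$
By (8), applied to $S_2$,
$$\operatorname{dist}(x',S_2)\le\|v-tu\|+\beta+4\mu\varepsilon\Delta\le\beta+\left(1-\tfrac{3t}4+19\mu\varepsilon\right)\Delta.$$
Since $V(x)\ge\Delta+\beta$ and $21\mu\varepsilon=t/4$, inequality (14) follows.

We have $\|x'-x\|\le\frac43\Delta$ and $V\le3\operatorname{dist}(\cdot,S_1\cap S_2)$. Summing (14) therefore gives (13), with $C=8/t$, for all strings of $\varepsilon$-steps near $\bar x$. The proof now ends like that of Theorem 1. ∎

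For the converses, linear branches and the classical regularizer are enough. Given norm-one functionals $f_i$ and $\lambda>0$, let
$$Y=X,\qquad T_i(x)=x+\ker f_i,\qquad g_k(d)=\lambda d,\qquad\alpha:=\frac1{1+\lambda}.\tag{15}$$
Then $S_i=\ker f_i$, and (H1) and (H2) hold at $\bar x=0$ with $\kappa=1$. Assumption (H3) holds for some $\mu$, because both sides of (5) define norms on the finite-dimensional space $X/S_I$. Moreover,
$$D_i^k(x)=\{d:f_i(d)=-\alpha f_i(x)\},\qquad\operatorname{dist}(0,D_i^k(x))=\alpha|f_i(x)|.$$

**Theorem 3** *a) Suppose that $X$ is not uniformly smooth. Then there is $\mu$ with the following property. For each $\eta>1$ there are two branches (15) that satisfy (H3) with constant $\mu$ and for which, for every $\lambda>0$, Algorithm 1 has orbits of period two in every neighbourhood of $0$.*

*b) Suppose that $\dim X\ge3$ and $X$ is not a Hilbert space. Then there are three branches (15), with linearly independent $f_i$, with the following property. For all $\lambda>0$ and $\eta\ge1$, and every $x_0$ outside a meagre set depending on $\lambda$, Algorithm 1 can generate an unbounded sequence, using least-norm steps in cyclic order.*

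*In both cases no iterate solves (1).*

**Proof.** a) By Lemma 1 a), there is $c_0\in(0,1]$ such that for every $\eta>1$ we can find norm-one functionals $f_1,f_2$ with
$$\|f_1-f_2\|\ge c_0,\qquad\|f_1+f_2\|>1+1/\eta.$$
If $|a_1|\ge|a_2|$, then $\|a_1f_1+a_2f_2\|$ is at least $|a_1|-|a_2|$, and also at least $c_0|a_1|-(|a_1|-|a_2|)$. Adding these bounds, and using symmetry, we get
$$\|a_1f_1+a_2f_2\|\ge\tfrac{c_0}4(|a_1|+|a_2|)\quad\text{for all }a_1,a_2\in\mathbb R.$$
The annihilator of $S_1\cap S_2$ is spanned by $f_1$ and $f_2$. So (H3) holds with $\mu=4/c_0$, by the Hahn–Banach theorem.

Choose a unit vector $v$ with $(f_1+f_2)(v)>1+1/\eta$. Then $f_1(v)$ and $f_2(v)$ both exceed $1/\eta$. By linear independence there is $x$ with
$$f_1(x)=-(1+\lambda)f_1(v),\qquad f_2(x)=\lambda f_2(v).$$
Then $v\in D_1^k(x)$ and $-v\in D_2^k(x+v)$. The distances from $0$ to these two sets are $f_1(v)$ and $f_2(v)$. Hence $x\to x+v\to x$ is an admissible cycle. Neither functional vanishes at either point, and all positive multiples of the cycle are admissible.

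b) By Lemma 1 b), some two-dimensional subspace $P$ is not the range of a norm-one projection. Take an Auerbach basis of $P$, that is, unit vectors $u_1,u_2\in P$ and norm-one functionals $f_1,f_2$ with $f_i(u_j)=\delta_{ij}$. Extend the functionals to $X$ with the same norm. The projection
$$Qx:=f_1(x)u_1+f_2(x)u_2$$
has norm greater than one. So there are $y\in P$ and $w\in\ker Q$ with $\|y+w\|<\|y\|$.

For small $t\in(0,1)$, the point $z:=y+tw$ satisfies $\|z\|>\|y+w\|$. Let $u_3:=z/\|z\|$, and let $f_3$ be a norming functional of $u_3$. Then
$$(1-t)f_3(w)=f_3(y+w)-\|z\|<0.$$
Thus $f_1,f_2,f_3$ are linearly independent, and
$$\gamma:=f_3(Qu_3)=1-\frac{t f_3(w)}{\|z\|}>1.$$

The operator $R_ix:=x-\alpha f_i(x)u_i$ performs a least-norm step on branch $i$. Since $f_2(u_1)=0$, one cycle is given by
$$M:=R_3R_2R_1=R_3(\mathrm{Id}-\alpha Q).$$
The vectors $u_0:=Qu_3$ and $u_3$ are linearly independent, and
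$$Mu_0=(1-\alpha)u_0-\alpha(1-\alpha)\gamma u_3,\qquad Mu_3=-\alpha u_0+(1-\alpha+\alpha^2\gamma)u_3.$$
On their span, $M$ has the characteristic polynomial
$$\chi(\zeta)=(\zeta-1+\alpha)^2-\alpha^2\gamma\zeta.\tag{16}$$
Since $\chi(1)=\alpha^2(1-\gamma)<0$, there is an eigenvalue greater than one. By the Banach–Steinhaus theorem, the points with bounded orbit under $M$ form a meagre set.

Each $R_i$ is invertible because $\alpha<1$. Hence the starting points for which some iterate solves (1) lie in a countable union of closed hyperplanes, which is also meagre. ∎

**Definition 4** The space $X$ has *property $(P_N)$* if for every $\mu\ge1$ there is $\varepsilon>0$ such that the following holds. Whenever $Y$, $T_1,\dots,T_N$, $(g_k)$ and $\eta$ satisfy (H1)–(H3) and (7), all sequences generated by Algorithm 1 from some neighbourhood of $\bar x$ converge.

The main result is the following classification.

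**Theorem 4** *Let $X$ be a real Banach space.*

*a) $X$ has $(P_1)$.*

*b) $X$ has $(P_2)$ if and only if it is uniformly smooth.*

*c) For each $N\ge3$, $X$ has $(P_N)$ if and only if it is a Hilbert space or a smooth plane.*

**Proof.** a) Take $\varepsilon=1/3$. By (6), a string of $\varepsilon$-steps towards $S_1$ has length at most $2\operatorname{dist}(x_0,S_1)$. Now argue as in Theorem 1.

b) Combine Theorem 2 with Theorem 3 a). For any $\varepsilon>0$, condition (7) can be met by taking $\lambda>0$ and $\eta-1>0$ small.

c) Sufficiency is Theorem 1. By repeating a branch, we see that $(P_N)$ implies $(P_2)$ and $(P_3)$. The first makes $X$ smooth, by b). The second makes $X$ a Hilbert space when $\dim X\ge3$, by Theorem 3 b). Spaces of dimension at most one are Hilbert spaces. ∎

We next show that, in Hilbert space, (H3) is necessary for each individual family of branches.

**Theorem 5** *For every $\eta>1$ there is $q_0>0$ with the following property. Let $X$ be a Hilbert space, let (H1) and (H2) hold with $\kappa\lambda\le q_0$, and let (H3) fail for every $\mu$. Then every neighbourhood of $\bar x$ contains a sequence generated by Algorithm 1 with $\inf_k\|d_k\|>0$.*

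**Proof.** Put
$$\beta:=\tfrac15\min\{1,\eta-1\},\qquad R:=\frac{12}\beta,\qquad q_0:=\frac\beta{40R},\qquad q:=\kappa\lambda.$$
Choose $I$ for which (5) fails near $\bar x$ for every constant, and let $\varphi:=\max_{i\in I}\operatorname{dist}(\cdot,S_i)$.

There are points $z$ arbitrarily near $\bar x$ such that
$$\sigma:=\varphi(z)>0\quad\text{and}\quad\varphi\ge\sigma/2\ \text{ on }\mathbb B_{R\sigma}(z).$$
Otherwise, from any $z_0$ near $\bar x$ we could construct points with $\|z_{j+1}-z_j\|\le R\varphi(z_j)$ and $\varphi(z_{j+1})\le\varphi(z_j)/2$. They would stay within $(1+2R)\|z_0-\bar x\|$ of $\bar x$ and converge to a point of $S_I$. This would give $\operatorname{dist}(z_0,S_I)\le2R\varphi(z_0)$, contrary to the choice of $I$.

Let $\varepsilon>0$ be sufficiently small in terms of $\beta$. Since $\sigma\le\|z-\bar x\|$, we can take $z$ so near $\bar x$ that (4) and Lemmas 2 and 3 apply to all points below. Translate and rescale so that $z=0$ and $\sigma=1$. It suffices to show that for every $k$ and every $x$ with $\|x\|\le R$ there is an admissible step $d$ with $\|x+d\|\le R$ and $\|d\|\ge1/4$.

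Choose $i\in I$ with $\Delta:=\operatorname{dist}(x,S_i)\ge1/2$. Take $s,p\in S_i$ with $\|s\|\le2$ and $\|x-p\|\le(1+\varepsilon)\Delta$, and put $v:=x-p$. All these vectors are bounded in terms of $R$. Squaring (9) with $t=\sqrt\varepsilon$ therefore gives $\langle v,p-s\rangle\ge-1/2$ for small $\varepsilon$. Hence
$$\|p\|^2=\|x\|^2-\|v\|^2-2\langle v,p\rangle\le R^2-\|v\|^2+4\|v\|+1\le R^2+5,$$
and so $\|p\|\le R+3/R=R+\beta/4$.

Now let $t:=\beta/(R+3)$ and $p':=(1-t)p+ts$. Then $\|p'-p\|\le\beta$ and
$$\|p'\|\le R+\tfrac\beta4-t(R-2)\le R-\tfrac\beta4.$$
By (4), there is $a\in S_i$ with $\|a-p'\|\le\beta/8$. Since $\|a-x\|\le2R$, Lemma 2 a) with $b=0$ gives $d\in D_i^k(x)$ with $\|x+d-a\|\le\beta/8$. Thus $\|x+d\|\le R$. By Lemma 2 b),
$$\|d\|\le(1+\varepsilon)\Delta+\tfrac54\beta\le(1+3\beta)\Delta\le(1+3\beta)(1+q)\operatorname{dist}(0,D_i^k(x)).$$
Since $(1+3\beta)(1+q)\le1+5\beta\le\eta$, the step is admissible. Finally, $\|d\|\ge\Delta/(1+q)\ge1/4$. ∎

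For polyhedral mappings, the global comparison in (2) can be replaced by a local one. No regularity of the individual pieces is needed.

**Corollary 1** *Let $X$ and $Y$ be Euclidean spaces. Let $\operatorname{gph}T$ be a finite union of convex polyhedra, and let $T$ be metrically regular at $(\bar x,0)$. There are $\lambda_0,C>0$ such that, for $(g_k)$ as in (H1) with $\lambda\le\lambda_0$, the following holds for some $r,\hat\delta>0$. Suppose that $x_0\in\mathbb B_{\hat\delta}(\bar x)$ and $x_{k+1}=x_k+d_k$, where $d_k$ is any local minimizer of the norm on $D^k(x_k)$ with $\|d_k\|\le r$. Then $\sum_k\|d_k\|\le C\|x_0-\bar x\|$, and $(x_k)$ converges to a solution of (1).*

**Proof.** Assume $\bar x=0$. Near the origin, $\operatorname{gph}T$ coincides with a finite union of polyhedral cones. Let $W_1,\dots,W_N$ be the linear spans of their faces, and put $L_i:=\{u:(u,0)\in W_i\}$. By finite dimensionality, the subspaces $L_i$ satisfy (H2) and (H3), and there is $H$ with
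$$\operatorname{dist}(z,L_i)\le H\|y\|\quad\text{for all }(z,y)\in W_i.$$
Take $\varepsilon$ and $C$ from Lemma 6 for this family.

Let $x$ be near $0$, let $r$ be small, and let $d$ be a local minimizer on $D^k(x)$ with $\|d\|\le r$. The point $(x+d,-g_k(d))$ lies in the relative interior of a face, with span $W_i$ say. For a unit vector $u\in L_i$ and small $|t|$, it follows that $-g_k(d)\in T(x+d+tu)$.

Let $\kappa$ be a regularity constant of $T$, and put $q_1:=\kappa\lambda/(1-\kappa\lambda)$. Lemma 2 a) and local minimality give $\|d\|\le\|d+tu\|+q_1|t|$. Hence $|\langle d,u\rangle|\le q_1\|d\|$. Consequently
$$\operatorname{dist}(x+d,L_i)\le H\lambda\|d\|,\qquad\operatorname{dist}(x,L_i)\ge(1-q_1-H\lambda)\|d\|.$$
For small $\lambda_0$, the move $x\to x+d$ is therefore an $\varepsilon$-step towards $L_i$. The length bound follows from Lemma 6, as in Theorem 1. The limit solves (1), because $-g_k(d_k)\in T(x_{k+1})$ and $d_k\to0$. ∎

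For convex sets, Lemma 5 gives a global statement. It contains the summability theorems for innately regular subspaces [7] and for polyhedral cones [8].

**Corollary 2** *Let $S_1,\dots,S_N$ be closed convex subsets of a Hilbert space with a common point. Suppose that (5) holds on each bounded set, with a constant depending on that set. Let $0<a\le1$ and*
$$x_{k+1}=x_k+\alpha_k(P_{S_{i_k}}x_k-x_k),$$
*where $P_S$ is the nearest point projection and $i_k\in[N]$, $\alpha_k\in[a,2-a]$ are arbitrary. Then $\sum_k\|x_{k+1}-x_k\|^\nu<\infty$ for every $\nu>0$.*

**Proof.** For $s\in S_{i_k}$, the projection inequality gives
$$\|x_{k+1}-s\|^2\le\|x_k-s\|^2-\tfrac a2\|x_{k+1}-x_k\|^2.$$
So the sequence is bounded, and Lemma 5 applies with $\omega(\tau)=a\tau^2/4$. Now sum over dyadic ranges. ∎

**Remark 1** The exponent $N$ in (12) cannot be lowered. Take (15) in Euclidean $\mathbb R^N$ with the coordinate functionals, and start from a positive multiple of $e_N$. On branch $i$ use the admissible step
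$$d=\alpha f_i(x)\left(-e_i+\sqrt{\eta^2-1}\,e_{i-1}\right),\qquad e_0:=0.$$
All coordinates stay nonnegative. Let $w_0$ be the empty word, and let $w_i$ consist of $l$ repetitions of the word $i\,w_{i-1}$.

If $w_i$ begins with $f_i(x)\ge\xi$, then each of its steps on branch $i$ has length at least $\alpha(1-\alpha)^l\xi$. For $i\ge2$, each such step leaves $f_{i-1}(x)\ge\sqrt{\eta^2-1}\,\alpha(1-\alpha)^l\xi$. So $w_N$ has at least $l^N$ steps, all of length at least $c_1(1-\alpha)^{Nl}\|x_0\|$, with $c_1>0$ independent of $l$.

## 4. Numerical Experiment

We illustrate how a change of norm alone can destroy convergence.

**Example 1** Let $X=Y=\mathbb R^3$ with the $\ell_p$ norm, $1<p<\infty$. Let $g_k(d)=d/4$, $\eta=1$ and $T_i(x)=x+S_i$, where
$$S_1=\{\xi_1+\xi_2=0\},\qquad S_2=\{\xi_1-\xi_2+\xi_3=0\},\qquad S_3=\{8\xi_1+\xi_2+\xi_3=0\}.$$

The least-norm steps on the three branches are unique. They are parallel to $(1,1,0)$, $(1,-1,1)$ and $(a,1,1)$, where $a=8^{1/(p-1)}$. In the notation of Theorem 3 b), we have $f_1(u_2)=f_2(u_1)=0$, and $Q$ is the Euclidean orthogonal projection along $(1,-1,-2)$. Hence
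$$\alpha=\frac45,\qquad\gamma=1-\frac{5(a-3)}{6(8a+2)}.$$
The eigenvalues of the cycle operator $M$ are $1/5$ and the two roots of (16). Table 1 lists its spectral radius.

**Table 1.** Growth factor per cycle in Example 1.

| $p$ | $\gamma$ | Spectral radius of $M$ |
|---|---|---|
| 2 | 0.9369 | 0.9578 |
| 2.5 | 0.9755 | 0.9836 |
| 3 | 1.0058 | 1.0039 |
| 4 | 1.0463 | 1.0308 |
| 7 | 1.0993 | 1.0660 |

Put $p_*:=1+\log8/\log3\approx2.893$. The cyclic branchwise method converges from every starting point when $p<p_*$. It diverges from almost every starting point when $p>p_*$. By contrast, for every $p$, rule (2) applied to the whole mapping $T$ multiplies the distance to the solution set by at most $1/5$ at each step.

## 5. Conclusions

The comparison of all branches in the Gauss-type rule is what makes the GG-PPA independent of the geometry of $X$. Without it, under (H1)–(H3), local convergence with a uniform tolerance holds for two branches exactly in uniformly smooth spaces. For three or more branches it holds exactly in Hilbert spaces and smooth planes.

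The convergence results for Algorithm 1 are local, and we have not tried to optimize the tolerance $\varepsilon$. The necessity of (H3) is proved only in Hilbert space and for the algorithm without a stopping test. The two branches in Theorem 3 a) depend on $\eta$, so that result concerns tolerances that are uniform in the sense of Definition 4. The three branches in Theorem 3 b) cause divergence for all $\eta\ge1$ and all $\lambda>0$.
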